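# A sharp learning-rate threshold for finite-population inference on treatment contrasts in general multistage surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-fitted estimators of adjusted treatment contrasts are known to be asymptotically normal when clusters are identically distributed within strata and are selected by simple random sampling. We determine what is possible without these two assumptions. Clusters may have different laws, and the population may be fixed. Strata of any size may be sampled by fixed-size, conditionally negatively associated designs, and small strata by any probability design.

Suppose that the outcome and propensity learners have errors of order $n^{-\alpha}$ and $n^{-\beta}$ when trained on about $n$ of the $m$ sampled blocks. We construct an estimator that differs from the survey-weighted oracle by $O_p(m^{-(\alpha+\beta-\alpha\beta)})$. It needs no entropy condition, joint inclusion probabilities or similarity between strata. A matching lower bound holds for all estimators. The product-rate condition $\alpha+\beta>1/2$ must therefore be replaced by $(1-\alpha)(1-\beta)<1/2$. For equal rates, the threshold moves from $1/4$ to $1-1/\sqrt2\approx0.293$.

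We also give normal limits and variance estimators. Under the two original assumptions, we show that ordinary cross-fitting is valid for any allocation across strata, and that its ultimate-cluster interval is asymptotically exact for the super-population contrast at every sampling fraction.

*Keywords:* Cross-fitting; Design-based inference; Double machine learning; Minimax lower bound; Negative association; Ultimate-cluster variance; Unequal-probability sampling.

## 1 Introduction

**Survey setting and inferential target.** National health surveys commonly divide a country into many strata and select one or two primary sampling units (PSUs) from each, usually with unequal probabilities. Analysts then compare two groups after adjusting for covariates. The augmented inverse-probability-weighted (AIPW) estimator does this with an outcome regression and a propensity score, and cross-fitting allows flexible learners for both (Chernozhukov et al., 2018). The target is either the census mean $\Psi_N$ of the true AIPW score or its super-population counterpart $\Psi$.

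Karim (2026b, Theorem 1) justified this procedure under two structural assumptions. PSUs are selected by simple random sampling without replacement (SRS-WOR), and they are independent and identically distributed (i.i.d.) within strata. With exactly balanced folds and both nuisance errors $o_p(m^{-1/4})$, the estimator is asymptotically normal about $\Psi_N$ and the ultimate-cluster interval is conservative. That paper leaves open other first-stage designs, approximately balanced folds, and coverage of $\Psi$ at appreciable sampling fractions.

The two structural assumptions ensure that a held-out fold still represents the population once the training data are known. Without them, the training sample reveals which parts of the population the held-out fold lacks. The score is orthogonal only under the pooled population law, so an error that is linear in the nuisance error can remain.

**Related work.** The closest work is Karim (2026c), on surveys with one sampled PSU per stratum. It treats whole strata as independent blocks, a device we adopt. It identifies the linear error above and bounds it by the nuisance error times a coefficient measuring differences between folds. Its limit theorem assumes that this product is negligible, as happens when the covariate laws of the strata have bounded divergences.

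Other survey results use different structure. Karim (2026a) treats a super-population target under a with-replacement model. An et al. (2026) use folds with conditionally independent sampling indicators. Chiba and Morikawa (2026) work under a super-population model with non-informative designs. Sinai et al. (2026) allow strongly Rayleigh designs and restrict the complexity of the fitted class.

For i.i.d. data, the product rate is optimal when only the accuracy of the learners is known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). We know of no corresponding result for heterogeneous strata.

**Contribution and scope.** We prove three results.

1. A *two-scale* estimator is within $O_p(m^{-\kappa})$ of the oracle, where $\kappa=\alpha+\beta-\alpha\beta$ (Theorem 1). It needs neither structural assumption of Karim (2026b) nor the cross-stratum condition of Karim (2026c).
2. Normal limits hold about both targets, and the excess in the estimated variance is explicit (Theorem 2). Corollary 1 applies this to ordinary cross-fitting. It contains Theorem 1 of Karim (2026b), allows unbalanced folds, and gives exact coverage of $\Psi$ at all fractions.
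3. No estimator improves on the exponent $\kappa$ (Theorem 3). Removing either structural assumption alone is enough for this lower bound.

Several ingredients have precedents. Taking the median of three fits resembles majority-of-three aggregation in classification (Aden-Ali et al., 2024); here it serves to control in-sample error. Our combination of small and large fits has the form of the sparse-grid combination technique (Griebel et al., 1992). The lower bound uses two fuzzy hypotheses (Tsybakov, 2009). For fixed scores, normality under stratified sampling is classical (Bickel and Freedman, 1984), as is the super-population reading of with-replacement variances (Graubard and Korn, 2002).

**Practical implications.** The estimator calls each learner six times and uses only survey weights and block labels. One default tuning works whenever both exponents exceed $1-1/\sqrt2$.

Section 2 gives the framework, Section 3 states the results, and Section 4 discusses them. Section S1 contains all proofs.

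## 2 Framework, target, and estimator

All quantities may depend on $m$, and limits are taken as $m\to\infty$.

**Population generation.** The frame $U$ is a finite set of *blocks*. Block $k$ contains a finite, possibly random, number of units $O_i=(C_i,A_i,Y_i)$, with covariates $C_i$, binary treatment $A_i$ and outcome $Y_i$. Dependence within a block is unrestricted. Let $N$ be the total number of units, with $\bar N=\mathbb EN\in(0,\infty)$, and let $\mathcal F$ be the sigma-field of the finite population.

**Sample selection.** A set $s\subset U$ of exactly $m$ blocks is selected, with nonrandom inclusion probabilities $\pi_k>0$. Inside block $k$, units are sampled by any design, which may depend on that block's population. Their inclusion probabilities given that population are $\pi_{i\mid k}>0$, and their weights are $w_i=1/(\pi_k\pi_{i\mid k})$.

Let $Z_k$ collect the population, the local sample $s_k$ and the weights of block $k$. It is defined whether or not $k\in s$. We assume that the $Z_k$ are independent of each other and of $s$. Their laws may all differ, and a nonrandom population is allowed.

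There are two main choices of block, and a survey may mix them.

- *A block is a PSU.* Then $s$ is the first-stage sample.
- *A block is a small stratum, with $\pi_k=1$.* PSU selection is then part of the unrestricted local design. This covers systematic selection, informative probability-proportional-to-size selection, and one PSU per stratum.

**The resulting sample.** Define
$$
W_kf=\bar N^{-1}\sum_{i\in s_k}w_if(O_i),\qquad Wf=\sum_{k\in s}W_kf,\qquad \mathbb P_n^wf=\frac{Wf}{W1},
$$
with $0/0=0$. The Hájek mean $\mathbb P_n^w$ does not involve $\bar N$. Put
$$
\mu_kf=\bar N^{-1}\,\mathbb E\sum_{i\in k}f(O_i)=\pi_k\,\mathbb EW_kf,\qquad P_0=\sum_{k\in U}\mu_k .
$$
Thus $P_0$ is the pooled unit law. Write $\|\cdot\|$ for the $L^2(P_0)$ norm, $Q_0(a,C)=\mathbb E_{P_0}(Y\mid A=a,C)$ and $g_0(C)=P_0(A=1\mid C)$.

**Standing conditions.** For fixed $C_w<\infty$ and $\delta>0$:

(i) $W_k1\le C_w/m$ almost surely, for every $k$;

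(ii) $|Y|\le1$ and $\delta\le g_0\le1-\delta$;

(iii) fitted outcome regressions take values in $[-1,1]$, and fitted propensities in $[\delta,1-\delta]$.

Random variables are *negatively associated* if nondecreasing functions of disjoint subsets of them have nonpositive covariance.

**Condition 1 (Negative dependence between blocks).** For every $t\subset U$ with $\Pr(t\subset s)>0$, the indicators $1\{k\in s\}$ are negatively associated given $t\subset s$.

Every conditionally negatively associated design satisfies this. Examples are SRS-WOR, conditional Poisson and Sampford sampling (Brändén and Jonasson, 2012), and the Chao, Tillé elimination and generalized Midzuno procedures (Chauvet and Gerber, 2020). The condition is preserved when independent strata are combined.

Our variance results use the following special case.

**Condition 2 (Grouped selection).** The frame is partitioned into fixed groups $U_h$ of $M_h$ blocks. Independently across groups, $m_h$ blocks are drawn by SRS-WOR, where $2\le m_h\le M_h$. Write $f_h=m_h/M_h$.

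When blocks are PSUs, the groups are the strata. When blocks are small strata, all blocks are taken, so Condition 2 holds with $f_h=1$ for any grouping into sets of two or more. In that case it places no restriction on how PSUs are selected.

**Estimator and target.** The AIPW score is
$$
\varphi(Q,g)=H_g\{Y-Q(A,C)\}+Q(1,C)-Q(0,C),\qquad H_g=\frac A{g(C)}-\frac{1-A}{1-g(C)}.
$$
Let $\varphi_0=\varphi(Q_0,g_0)$. The targets are the census mean $\Psi_N=\mathbb P_N\varphi_0$ and $\Psi=P_0\varphi_0$. The oracle estimator is $\widehat\psi_{\rm or}=\mathbb P_n^w\varphi_0$. For a nonrandom population, $P_0=\mathbb P_N$, both targets equal the census-standardized contrast, and all our statements are design-based.

A learner is any measurable map from training blocks and an independent random seed to a fitted function. Given fractions $\varepsilon_Q,\varepsilon_g\in(0,1/3]$, the two-scale estimator is built as follows.

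1. **Split.** For a fraction $\varepsilon$, label the sampled blocks independently $1,2,3,0$ with probabilities $\varepsilon,\varepsilon,\varepsilon,1-3\varepsilon$. Let $T_j$ be the set with label $j$.
2. **Fit.** Train a learner separately on $T_1,T_2,T_3$. The pointwise median of the three fits is the *median fit at fraction $\varepsilon$*.
3. **Repeat at two scales.** Let $\widehat Q,\widehat g$ be median fits at fraction $1/3$. Let the pilot fits $\widetilde Q,\widetilde g$ be median fits at fractions $\varepsilon_Q,\varepsilon_g$.
4. **Estimate.** Using the whole sample, compute
$$
\widehat\psi=\mathbb P_n^w\chi,\qquad \chi=\varphi(\widetilde Q,\widehat g)+\varphi(\widehat Q,\widetilde g)-\varphi(\widehat Q,\widehat g). \tag{1}
$$
5. **Infer.** Under Condition 2, put $z_k=W_k(\chi-\widehat\psi)/W1$ and
$$
\widehat{\rm se}^2=\mathcal V(z):=\sum_h\frac{m_h}{m_h-1}\sum_{k\in s\cap U_h}(z_k-\bar z_h)^2, \tag{2}
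$$
where $\bar z_h$ is the sample mean in group $h$.

Formula (2) is the ultimate-cluster estimator when blocks are PSUs, and a collapsed-stratum estimator when blocks are strata.

**One-step expansion.** Direct algebra gives
$$
\varphi(Q,g)-\varphi_0=L_1(Q)+L_2(g)-R(Q,g), \tag{3}
$$
where
$$
\begin{aligned}
L_1(Q)&=\Big(1-\frac A{g_0}\Big)(Q-Q_0)(1,C)-\Big(1-\frac{1-A}{1-g_0}\Big)(Q-Q_0)(0,C),\\
L_2(g)&=(H_g-H_{g_0})\{Y-Q_0(A,C)\},\\
R(Q,g)&=(H_g-H_{g_0})(Q-Q_0)(A,C).
\end{aligned}
$$
Both summands of $L_1$, and $L_2$, have $P_0$-mean zero. Substituting in (1),
$$
\chi-\varphi_0=L_1(\widetilde Q)+L_2(\widetilde g)-R(\widetilde Q,\widehat g)-R(\widehat Q,\widetilde g)+R(\widehat Q,\widehat g). \tag{4}
$$
The linear terms contain only the pilots, which depend on a small part of the sample. Each product term contains at least one of the more accurate large fits.

**Variance scales.** Let $D=\varphi_0-\Psi$, $X_k=W_kD$ and $x_k=\mathbb EX_k$. Define
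$$
\tau_{\rm des}^2=\mathbb E\operatorname{Var}(WD\mid\mathcal F),\qquad
\tau_{\rm mod}^2=\operatorname{Var}\mathbb E(WD\mid\mathcal F),\qquad
\tau^2=\tau_{\rm des}^2+\tau_{\rm mod}^2 .
$$
Here $\tau_{\rm mod}^2$ is the variance of the linearization of $\Psi_N-\Psi$. Under Condition 2, let $S_h^2(x)$ be the variance of $(x_k)_{k\in U_h}$ with divisor $M_h-1$, and put
$$
\Gamma=\sum_hf_hm_hS_h^2(x),\qquad \sigma_{m,\rm wor}^2=\operatorname{Var}(WD\mid\mathcal F),\qquad \sigma_m^2=\mathbb E\{\mathcal V(X)\mid\mathcal F\}.
$$
Up to negligible terms, the last two are the without-replacement and with-replacement scales of Karim (2026b); see Section S1.5.

**Regularity conditions.** Keep each sampled block independently with probability $\varepsilon$, and let $Q_\varepsilon,g_\varepsilon$ be single fits on the retained blocks. Their root mean squared errors are defined by
$$
r_Q(\varepsilon)^2=\sum_{a=0}^1\mathbb E\|(Q_\varepsilon-Q_0)(a,\cdot)\|^2,\qquad r_g(\varepsilon)^2=\mathbb E\|g_\varepsilon-g_0\|^2 .
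$$

**Condition 3 (Learning rates).** For fixed $K<\infty$ and $\alpha,\beta\in(0,1/2]$,
$$
r_Q(\varepsilon)\le K(\varepsilon m)^{-\alpha},\qquad r_g(\varepsilon)\le K(\varepsilon m)^{-\beta},\qquad 0<\varepsilon\le1/3 .
$$

Throughout, $\kappa=\alpha+\beta-\alpha\beta=1-(1-\alpha)(1-\beta)$. The notation $\lesssim$ hides constants depending only on $C_w$, $\delta$ and, when Condition 3 is used, $K,\alpha,\beta$.

## 3 Main results

We first compare the estimator with the oracle, then derive intervals, and finally show that the rate condition cannot be weakened.

**Theorem 1 (Oracle equivalence).** *Under the standing conditions and Condition 1, for any learners,*
$$
\begin{aligned}
\mathbb E|\widehat\psi-\widehat\psi_{\rm or}|\lesssim{}& r_Q(\varepsilon_Q)\{\varepsilon_Q+r_g(\tfrac13)+m^{-1/2}\}
+r_g(\varepsilon_g)\{\varepsilon_g+r_Q(\tfrac13)+m^{-1/2}\}\\
&+r_Q(\tfrac13)\,r_g(\tfrac13)+m^{-1}.
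\end{aligned} \tag{5}
$$
*If Condition 3 holds and $\varepsilon_Q=m^{-\beta}/3$, $\varepsilon_g=m^{-\alpha}/3$, then*
$$
\mathbb E|\widehat\psi-\widehat\psi_{\rm or}|\lesssim m^{-\kappa}.
$$
*If in addition $(1-\alpha)(1-\beta)<1/2$, then*
$$
W(\chi-\varphi_0)=o_p(m^{-1/2}),\qquad W\{(\chi-\varphi_0)^2\}=o_p(1). \tag{6}
$$

*Proof.* See Section S1.3.

Under (6), any root-$m$ limit law for the oracle passes to $\widehat\psi$. An example is the limit law of Hájek (1964) for conditional Poisson sampling, under its conditions.

The exponents need not be known. Let $\alpha_*=1-1/\sqrt2$. The choice $\varepsilon_Q=\varepsilon_g=m^{-\alpha_*}/3$ gives (6) whenever $\min(\alpha,\beta)>\alpha_*$.

**Theorem 2 (Central limit theorem and inference).** *Assume the standing conditions, Condition 2 and $\liminf m\tau_{\rm des}^2>0$. Let $\widehat\psi=\mathbb P_n^w\chi$, where $\chi$ is any fitted score satisfying (6).*

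*Point CLT.*
$$
\frac{\widehat\psi-\Psi_N}{\sigma_{m,\rm wor}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat\psi-\Psi}{\tau}\xrightarrow{d}\mathcal N(0,1).
$$

*Variance estimation.*
$$
\sigma_{m,\rm wor}^2=\tau_{\rm des}^2+o_p(m^{-1}),\qquad \sigma_m^2=\tau^2+\Gamma+o_p(m^{-1}),\qquad \widehat{\rm se}^2/\sigma_m^2\xrightarrow{p}1 .
$$

*Conservativeness and calibration. The interval $\widehat\psi\pm z_{1-\gamma/2}\widehat{\rm se}$ has asymptotic coverage at least $1-\gamma$ for both targets. It is asymptotically exact for $\Psi$ if and only if $m\Gamma\to0$, and for $\Psi_N$ if and only if $m(\Gamma+\tau_{\rm mod}^2)\to0$.*

*Proof.* See Section S1.4.

*What this means for an analyst.* In a survey with many independent strata of comparable weight, Steps 1–5 give a valid interval however PSUs were selected, provided $(1-\alpha)(1-\beta)<1/2$. The same is true of stratified SRS-WOR with any allocation, without a common law for the PSUs of a stratum.

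When the PSUs of a stratum do share a law, Theorem 2 also applies to ordinary cross-fitting. Partition $s$ into a fixed number $V$ of folds, independently of $(Z_k)$, and score each fold with fits trained on the others. Let $e_Q,e_g$ be the largest $L^2(P_0)$ errors of these fits, over folds and arms. If fold $v$ contains $m_{vh}$ blocks of group $h$, put
$$
\Lambda^2=\sum_{v,h}\frac{(m_{vh}-m_h/V)^2}{m_h}.
$$

**Corollary 1 (Ordinary cross-fitted AIPW).** *Assume the standing conditions, Condition 2 and $\liminf m\tau_{\rm des}^2>0$. Suppose that $\mu_k$ is the same for all blocks of a group, and that*
$$
e_Qe_g=o_p(m^{-1/2}),\qquad (1+\Lambda)(e_Q+e_g)=o_p(1).
$$
*Then Theorem 2 holds for the cross-fitted AIPW estimator, with $\Gamma=0$. In particular, at all sampling fractions,*
$$
\frac{\widehat\psi-\Psi}{\widehat{\rm se}}\xrightarrow{d}\mathcal N(0,1),\qquad \sigma_m^2-\sigma_{m,\rm wor}^2=\tau_{\rm mod}^2+o_p(m^{-1}).
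$$

*Proof.* See Section S1.5.

Theorem 1 of Karim (2026b) follows from the case $\Lambda=0$. The corollary removes that theorem's bound on the number of large strata, its bound on the fractions, and its separate quarter rates. The last identity is the relation that paper observed in simulation. Folds balanced to within one PSU per stratum have $\Lambda^2\le V\sum_h1/m_h$, which is bounded when the number of strata is bounded.

For the lower bound, take $m$ independent strata as blocks, each containing $m$ PSUs of one unit. We consider three schemes, all with equal inclusion probabilities.

- **(a)** PSUs are i.i.d. within strata, and one is drawn at random from each stratum.
- **(b)** PSUs are i.i.d. given a stratum random effect, and two per stratum are drawn by SRS-WOR.
- **(c)** PSUs are i.i.d. within strata, and two per stratum are drawn by a design that may depend on the population and satisfies $\pi_{ij}\le\pi_i\pi_j$.

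An estimator is any possibly randomized function of the sampled records, their stratum labels and their weights.

**Theorem 3 (Matching lower bound).** *Let $0<\alpha\le1/2$ and $0<\beta<1/2$, and fix one of the schemes (a)–(c). There are constants $K,c>0$ such that, for every large $m$, there exist a pair of learners and a finite family $\mathcal P_m$ of surveys of that scheme with the following properties.*

*Every member of $\mathcal P_m$ satisfies the standing conditions with $C_w=1$ and $\delta=1/3$, Conditions 1–3, and $m\tau_{\rm des}^2\ge c$. For each $\Theta\in\{\Psi_N,\Psi,\widehat\psi_{\rm or}\}$,*
$$
\inf_{\check\psi}\ \max_{P\in\mathcal P_m}P\big(|\check\psi-\Theta|\ge c\,m^{-\kappa}\big)\ge\tfrac13,
$$
*where the infimum is over all estimators.*

*Proof.* See Sections S1.6 and S1.7.

The learners in this construction are simple: covariate-cell means for the outcome, and a constant for the propensity. Since $\kappa\le1/2$ forces $\beta<1/2$, Theorems 1 and 3 show that oracle equivalence can be guaranteed under Conditions 1 and 3 **if and only if $(1-\alpha)(1-\beta)<1/2$**.

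Now take $1/4<\alpha=\beta<1-1/\sqrt2$. The surveys of scheme (c) then meet every hypothesis of Karim (2026b, Theorem 1) except SRS-WOR, yet no estimator is uniformly root-$m$ consistent on them. Scheme (b) gives the same conclusion when SRS-WOR is kept and the cluster model is dropped.

**Structure of the proof.** Lemma 1 describes the sample left after the training blocks are revealed. Lemma 2 controls median fits on the whole sample. It rests on the fact that a median of three numbers lies between any two of them, while each block is absent from at least two training sets. Theorem 1 then follows from (4), and Theorem 2 from a martingale argument. Lemma 3 constructs two mixtures of populations that have the same sample law and different contrasts.

## 4 Discussion

**Main contribution.** The exponent $\kappa$ comes from a trade-off. An outcome pilot trained on a fraction $\varepsilon$ leaves a linear error of order $\varepsilon(\varepsilon m)^{-\alpha}$ and a product error of order $(\varepsilon m)^{-\alpha}m^{-\beta}$. These balance at $\varepsilon=m^{-\beta}$. Theorem 3 shows that no other use of the data does better in the worst case.

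**Implications for practice.** Under SRS-WOR of identically distributed PSUs, ordinary cross-fitting has the weaker rate requirement and remains the natural choice. The two-scale estimator is intended for surveys where that structure is absent or cannot be checked.

**Limitations and future work.**

*Design.* Unrestricted designs are allowed only inside blocks of weight $O(1/m)$, so systematic sampling within a few large strata is not covered. Outside Condition 2 we prove oracle equivalence, and a normal limit requires a fixed-function theorem for the design.

*Lower bound.* Theorem 3 concerns the worst case. Similarity between strata, as in Karim (2026c), restores the product rate. In scheme (c), the estimator is not given the joint inclusion probabilities.

*Estimator.* We have not studied a targeted version or finite-sample performance.

## Supplementary material

## S1 Proofs

### S1.1 Conditioning on training blocks

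Fix one split at fraction $\varepsilon\le1/3$. Let $T=T_1\cup T_2\cup T_3$ and $\varepsilon'=\varepsilon/(1-\varepsilon)\le3\varepsilon/2$. Let $\mathcal T_j$ be generated by $T_j$, $(Z_k)_{k\in T_j}$ and the seed of fit $j$. Let $\mathcal T$ be generated by the three $\mathcal T_j$. Define
$$
q_k(t)=\pi_k^{-1}\Pr(k\in s\setminus t\mid t\subset s),
$$
with $q_k(t)=0$ if $\Pr(t\subset s)=0$. By Condition 1, adding a block to $t$ cannot increase $q_k(t)$. Hence $0\le q_k(t)\le q_k(\emptyset)=1$.

**Lemma 1.** *Assume standing condition (i) and Condition 1. For every bounded $\mathcal T$-measurable function $f$,*
$$
\mathbb E\Big(\sum_{k\in s\setminus T}W_kf\,\Big|\,\mathcal T\Big)=\sum_{k\in U}q_k(T)\mu_kf,\qquad
\operatorname{Var}\Big(\sum_{k\in s\setminus T}W_kf\,\Big|\,\mathcal T\Big)\le\frac{2C_w}m\|f\|^2. \tag{7}
$$
*The same holds with $(T_j,\mathcal T_j)$ in place of $(T,\mathcal T)$, and with no blocks removed. Moreover, for $j\ne l$,*
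$$
\mathbb E\{q_k(T_j)-q_k(T)\mid\mathcal T_j\}\le2\varepsilon',\qquad \mathbb E\{1-q_k(T_j)\mid\mathcal T_l\}\le\varepsilon'. \tag{8}
$$

*Proof.* Given $s$, disjoint sets $t_1,t_2,t_3$ with union $t$ are the training sets with probability $1\{t\subset s\}\varepsilon^{|t|}(1-3\varepsilon)^{m-|t|}$. This depends on $s$ only through the indicator. Given $\mathcal T$, with $T=t$, the sample $s$ therefore has the law of the design conditioned on $t\subset s$. The $Z_k$ with $k\notin t$ keep their laws and remain independent of each other and of $s$. This proves the mean formula.

For $f\ge0$ and distinct $k,l\notin t$, the conditional covariance of $1\{k\in s\}W_kf$ and $1\{l\in s\}W_lf$ is the covariance of the indicators times two nonnegative means. It is therefore nonpositive. Since $(W_kf)^2\le(C_w/m)W_k(f^2)$, the variance is at most
$$
\frac{C_w}m\sum_kq_k(T)\mu_k(f^2)\le \frac{C_w}m\|f\|^2 .
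$$
Splitting a general $f$ into positive and negative parts gives (7). The other two versions have the same proof.

Given $\mathcal T_j$ and $s$, the blocks of $s\setminus T_j$ are labelled independently, and each of the other two training labels has probability $\varepsilon'$. By the tower property,
$$
\mathbb E\{q_k(T)\mid\mathcal T_j\}=\pi_k^{-1}\Pr(k\in s\setminus T\mid\mathcal T_j)=(1-2\varepsilon')q_k(T_j).
$$
This gives the first part of (8).

For $u\subset U$, let $G(u)$ be the mean of $1-q_k(u')$, where $u'$ retains each element of $u$ independently with probability $\varepsilon'$. The function $G$ is nondecreasing. On $\{T_l=t\}$, negative association and monotonicity give
$$
\mathbb E\{1-q_k(T_j)\mid\mathcal T_l\}=\mathbb E\{G(s\setminus t)\mid t\subset s\}\le\mathbb EG(s\setminus t)\le\mathbb EG(s).
$$
The conditioning argument of the first paragraph also applies to the thinning $s'$ of $s$. It gives $\mathbb Eq_k(s')=\pi_k^{-1}\Pr(k\in s\setminus s')=1-\varepsilon'$, so $\mathbb EG(s)=\varepsilon'$. ∎

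### S1.2 Median fits

**Lemma 2.** *Under the assumptions of Lemma 1, let $\zeta_1,\zeta_2,\zeta_3$ be bounded fits of a bounded function $\zeta_0$, trained on $T_1,T_2,T_3$. Put $e_j=|\zeta_j-\zeta_0|$ and $e=|\operatorname{med}(\zeta_1,\zeta_2,\zeta_3)-\zeta_0|$. Suppose $\mathbb E\|e_j\|^2\le r^2$ for each $j$. Then:*

*(a) $\mathbb EW(e^2)\le3r^2$.*

*(b) If $f$ is $\mathcal T$-measurable, $P_0f=0$ and $|f|\le e$, then*
$$
\mathbb E|Wf|\le\{23\varepsilon+(6C_w/m)^{1/2}\}\,r .
$$

*Proof.* The median lies between any two of the fits, so pointwise
$$
e\le\max(e_j,e_l)\quad\text{for all }j\ne l. \tag{9}
$$
In particular $e$ is at most the second smallest $e_j$, and hence
$$
e\le\sum_{j<l}\min(e_j,e_l). \tag{10}
$$

(a) Each sampled block lies outside at least two training sets. By (9),
$$
W(e^2)\le\sum_j\sum_{k\in s\setminus T_j}W_k(e_j^2).
$$
By Lemma 1, the $j$th term has expectation at most $\mathbb E\|e_j\|^2$.

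(b) Since $\sum_k\mu_kf=0$, we can write $Wf=I_1+I_2-I_3$, where
$$
I_1=\sum_{k\in T}W_kf,\qquad I_2=\sum_{k\in s\setminus T}W_kf-\sum_{k\in U}q_k(T)\mu_kf,\qquad I_3=\sum_{k\in U}\{1-q_k(T)\}\mu_kf .
$$

By (9), $|I_1|\le\sum_j\sum_{k\in T\setminus T_j}W_ke_j$. Given $\mathcal T_j$, the $j$th term has mean $2\varepsilon'\sum_kq_k(T_j)\mu_ke_j\le2\varepsilon'P_0e_j$. Thus $\mathbb E|I_1|\le6\varepsilon'r$.

By (7) and (9), $\mathbb EI_2^2\le6C_wr^2/m$.

For $I_3$, the monotonicity of $q_k$ gives
$$
\{1-q_k(T)\}\min(e_j,e_l)\le\{q_k(T_j)-q_k(T)\}e_j+\{1-q_k(T_j)\}e_l .
$$
Integrate against $\mu_k$ and sum over $k$. Condition the first term on $\mathcal T_j$ and the second on $\mathcal T_l$. By (8), the expectation is at most $3\varepsilon'r$. Summing over the three pairs in (10) gives $\mathbb E|I_3|\le9\varepsilon'r$. Finally, $15\varepsilon'\le23\varepsilon$. ∎

### S1.3 Proof of Theorem 1

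We bound the terms of (4), using $|H_g-H_{g_0}|\le\delta^{-2}|g-g_0|$. After division by a constant, Lemma 2(b) applies to $L_2(\widetilde g)$ and to each summand of $L_1(\widetilde Q)$. It gives
$$
\mathbb E|WL_1(\widetilde Q)|\lesssim r_Q(\varepsilon_Q)(\varepsilon_Q+m^{-1/2}),\qquad
\mathbb E|WL_2(\widetilde g)|\lesssim r_g(\varepsilon_g)(\varepsilon_g+m^{-1/2}).
$$
Let $Q,g$ be median fits at any fractions $\varepsilon_1,\varepsilon_2$. Cauchy–Schwarz and Lemma 2(a) give
$$
\mathbb EW|R(Q,g)|\lesssim\Big[\sum_a\mathbb EW\{(Q-Q_0)^2(a,\cdot)\}\Big]^{1/2}\big[\mathbb EW\{(g-g_0)^2\}\big]^{1/2}\lesssim r_Q(\varepsilon_1)r_g(\varepsilon_2).
$$
This step needs no independence between $Q$ and $g$. Hence $\mathbb E|W(\chi-\varphi_0)|$ obeys the bound (5).

Lemma 1 gives $\mathbb EW1=1$ and $\operatorname{Var}(W1)\lesssim1/m$, so $\Pr(W1<1/2)\lesssim1/m$. The difference $\widehat\psi-\widehat\psi_{\rm or}=W(\chi-\varphi_0)/W1$ is uniformly bounded, and (5) follows.

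With the stated fractions, the first two terms of (5) are of orders $m^{-\alpha(1-\beta)-\beta}$ and $m^{-\beta(1-\alpha)-\alpha}$. Both equal $m^{-\kappa}$, and the other terms are smaller. When $\kappa>1/2$, this proves the first part of (6). For the second part, (4) and Lemma 2(a) bound $\mathbb EW\{(\chi-\varphi_0)^2\}$ by a constant times the sum of the four squared rates, which tends to zero.

For the default tuning, the first two exponents are $\alpha(1-\alpha_*)+\alpha_*$ and $\beta(1-\alpha_*)+\alpha_*$. Both exceed $1-(1-\alpha_*)^2=1/2$, as does $\alpha+\beta$. ∎

### S1.4 Proof of Theorem 2

We use one elementary fact repeatedly. Draw an SRS-WOR of size $n$ from a list of independent, possibly constant, variables bounded by $B$, with the draw independent of the list. The sample mean has variance at most $2B^2/n$. Apply this to the variables and to their squares, and note that squaring is $2B$-Lipschitz on $[-B,B]$. This gives
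$$
\operatorname{Var}(\text{empirical variance of the sample})\lesssim B^4/n. \tag{11}
$$
By the standing conditions, $|X_k|\lesssim1/m$.

*Step 1: linearization.* Let $y_k=\mathbb E(X_k\mid\mathcal F)$ and $G=\mathbb E(WD\mid\mathcal F)=\sum_k\pi_ky_k$. We have
$$
\widehat\psi_{\rm or}-\Psi=\frac{WD}{W1},\qquad \Psi_N-\Psi=\frac{G}{N/\bar N},\qquad \frac N{\bar N}=\mathbb E(W1\mid\mathcal F).
$$
By Lemma 1, $WD$ and $W1-1$ are $O(m^{-1/2})$ in $L^2$, and so are their conditional means. With (6), this gives
$$
\widehat\psi-\Psi=WD+o_p(m^{-1/2}),\qquad \widehat\psi-\Psi_N=WD-G+o_p(m^{-1/2}).
$$
The two leading terms have variances $\tau^2$ and $\tau_{\rm des}^2$, both of exact order $1/m$.

*Step 2: normality.* We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in the following form. If the increments are bounded by constants tending to zero, and their conditional variances sum to $1+o_p(1)$, then their sum converges in law to $\mathcal N(0,1)$.

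For $\vartheta\in\{0,1\}$, consider the Doob martingale of $WD-\vartheta G$. First reveal the draws of $s$ one at a time, group by group. Then reveal the $Z_k$, $k\in U$.

Groups with $m_h=M_h$ contribute nothing in the first phase. In any other group, draw $j$ has increment
$$
\frac{M_h-m_h}{M_h-j}\,(x_{(j)}-\bar x_j),
$$
where $x_{(j)}$ is the value drawn and $\bar x_j$ is the mean over the $M_h-j+1$ blocks then available. Those blocks form a simple random sample of the group. By (11), the conditional variance of this increment has standard deviation $O\{m^{-2}(m_h-j+1)^{-1/2}\}$. The sum over $j$ therefore has standard deviation $O(m^{-2}m_h^{1/2})$. Groups are independent, so the total over groups has variance $O(m^{-3})$.

In the second phase the increments are
$$
1\{k\in s\}(X_k-x_k)-\vartheta\pi_k(y_k-x_k).
$$
Their conditional variances sum to a constant plus the sample total of nonrandom numbers of size $O(m^{-2})$. This sum also has variance $O(m^{-3})$.

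Thus all increments are $O(1/m)$, and their conditional variances sum to $\operatorname{Var}(WD-\vartheta G)+O_p(m^{-3/2})$. Hence $WD/\tau$ and $(WD-G)/\tau_{\rm des}$ are asymptotically standard normal.

*Step 3: variance scales.* Conditioning on all the $Z_k$ and using the usual SRS-WOR formulas gives
$$
\mathbb E\mathcal V(X)=\sum_hm_h\mathbb ES_h^2(X),\qquad
\tau^2=\sum_h\Big\{(1-f_h)m_h\mathbb ES_h^2(X)+f_h^2\sum_{k\in U_h}\operatorname{Var}X_k\Big\}.
$$
By independence, $\mathbb ES_h^2(X)=S_h^2(x)+M_h^{-1}\sum_{k\in U_h}\operatorname{Var}X_k$. Subtraction yields
$$
\mathbb E\mathcal V(X)=\tau^2+\Gamma. \tag{12}
$$
By (11) and independence of the groups, $\operatorname{Var}\mathcal V(X)\lesssim\sum_hm_h/m^4=m^{-3}$. Both $\mathcal V(X)$ and its conditional mean $\sigma_m^2$ therefore equal $\tau^2+\Gamma+O_p(m^{-3/2})$.

Identity (12), applied conditionally on $\mathcal F$, reads
$$
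\sigma_m^2=\sigma_{m,\rm wor}^2+\sum_hf_hm_hS_h^2(y).
$$
The last sum has variance $O(m^{-3})$, by (11) with $n=M_h$. So $\sigma_{m,\rm wor}^2$ is within $O_p(m^{-3/2})$ of its mean $\tau_{\rm des}^2$. This step did not use nondegeneracy.

*Step 4: the fitted variance.* The map $\mathcal V^{1/2}$ is a seminorm, and $\mathcal V(z)\le2\sum_{k\in s}z_k^2$. Therefore
$$
\big|(W1)\,\widehat{\rm se}-\mathcal V(X)^{1/2}\big|^2\le\frac{2C_w}m\,W\{(\chi-\varphi_0-\widehat\psi+\Psi)^2\}=o_p(m^{-1}),
$$
by (6) and Step 1. It follows that $\widehat{\rm se}^2=\tau^2+\Gamma+o_p(m^{-1})$.

The coverage probability is thus $2\Phi\{z_{1-\gamma/2}(\tau^2+\Gamma)^{1/2}/\omega\}-1+o(1)$, with $\omega=\tau$ for $\Psi$ and $\omega=\tau_{\rm des}$ for $\Psi_N$. The remaining claims follow. ∎

### S1.5 Proof of Corollary 1

Let $\mu_{(h)}=\sum_{k\in U_h}\mu_k$. For $k\in U_h$ we have $\mathbb EW_k=\mu_{(h)}/m_h$. Hence $\Gamma=0$ and $\mu_{(h)}1\le C_wm_h/m$.

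Let $F_v$ be the fitted score used on fold $v$, minus $\varphi_0$. By (3), $\|F_v\|\lesssim e_Q+e_g$ and $|P_0F_v|\lesssim e_Qe_g$.

Condition on $s$, the folds, the seeds and the training blocks for fold $v$. The sum of $W_kF_v$ over that fold has variance at most $C_w\|F_v\|^2/m$. Its mean is
$$
\frac{P_0F_v}V+\sum_h\frac{m_{vh}-m_h/V}{m_h}\,\mu_{(h)}F_v .
$$
We have $|\mu_{(h)}F_v|^2\le(C_wm_h/m)\,\mu_{(h)}(F_v^2)$. By Cauchy–Schwarz, the last sum is at most $(C_w/m)^{1/2}\Lambda\|F_v\|$ in absolute value. Also, the sum of $W_k(F_v^2)$ over the fold has conditional mean at most $\|F_v\|^2$. The conditional Chebyshev and Markov inequalities now give (6), and Theorem 2 applies. ∎

We check that this contains Karim (2026b, Theorem 1).

- With cluster sizes between $1$ and $n_{\max}$, we have $N/\bar N\le n_{\max}$. That paper's weight bound therefore implies (i), and (ii)–(iii) hold after rescaling $Y$.
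- Its variance scales use $(N,\Psi_N)$ where ours use $(\bar N,\Psi)$. The square root of each scale is a seminorm of the score, with value $O_p(m^{-1/2})$ at the constant $1$. By Step 1, the substitution changes each scale by $O_p(m^{-3/2})$.
- By Step 3, its nondegeneracy condition implies ours.
- With bounded cluster sizes, $\tau_{\rm mod}^2=O(1/|U|)$. This gives its conclusions for vanishing fractions.

### S1.6 Two indistinguishable priors

For an integer $d$, split $\{1,\dots,8d\}$ into two halves. Put $t_h=1$ on the first half and $t_h=-1$ on the second. For $p\in[0,1]^{8d}$, define
$$
x=\frac1{12d}\sum_ht_hp_h,\qquad y=\frac1{12d}\sum_h\Big(p_h-\frac12\Big),\qquad \theta=\frac x{1+y}.
$$
Then $|x|,|y|\le1/3$, $|\theta|\le1/2$ and $|\theta-x|\le|y|$. Given $p$, let $\xi_h\sim\text{Bernoulli}(p_h)$ be independent. Constants in this subsection are absolute.

**Lemma 3.** *For every large $d$ there are finitely supported priors $\Pi_+,\Pi_-$ for $p$ under which $(\xi_h)$ has the same law, and*
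$$
\mathbb E_\pm y^2\lesssim d^{-2},\qquad \mathbb E_+\theta-\mathbb E_-\theta\gtrsim d^{-1}.
$$

*Proof.* Write the numbers of ones among the $\xi_h$ in the two halves as $2d+u$ and $2d-v$, and put $z=u-v$. We construct a prior under which the law of $(u,v)$ is symmetric, and then reflect it.

*Step 1: a nearly symmetric kernel.* Let $B$ be the mass function of $\text{Bin}(2d,1/2)-d$, and let $\omega(v)=(1-v^2/d^2)_+^2$. On the whole real line,
$$
|\omega'|\le2/d,\qquad |\omega(v+z)-\omega(v)-\omega'(v)z|\le4z^2/d^2. \tag{13}
$$
Let $\mathcal I$ be the set of integers $|v|<d$ with $|\omega'(v)|\sqrt d\le\omega(v)$. For $v\in\mathcal I$, put $\lambda_v=\omega'(v)/\omega(v)$ and
$$
B_v(z)=B(z)\,e^{\lambda_vz}/\cosh^{2d}(\lambda_v/2).
$$
This is the mass function of $\text{Bin}(2d,\operatorname{expit}\lambda_v)-d$. Its mean is $b_v=d\tanh(\lambda_v/2)$. Define
$$
F(u,v)=1\{v\in\mathcal I\}\,\omega(v)^2B_v(z),\qquad J(u,v)=\omega(u)\omega(v)B(z).
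$$
The kernel $J$ is symmetric. We claim that
$$
\sum_{u,v}(1+z^2/d)\,|F(u,v)-J(u,v)|\lesssim1. \tag{14}
$$

Both kernels vanish for $|v|\ge d$, so it suffices to bound the sum over $u$ by $O(1/d)$ for each $|v|<d$. Under $B$, the variable $z/\sqrt d$ is sub-Gaussian, uniformly in $d$.

Suppose $v\in\mathcal I$. Since $1\le\cosh^{2d}(\lambda_v/2)\le e^{d\lambda_v^2/4}$ and $|\lambda_v|\le d^{-1/2}$,
$$
|B_v(z)-B(z)(1+\lambda_vz)|\le B(z)\,\lambda_v^2(z^2+d)\,e^{|z|/\sqrt d}.
$$
Together with (13), this gives
$$
|F-J|\le B(z)\big\{\omega'(v)^2(z^2+d)e^{|z|/\sqrt d}+4z^2/d^2\big\}.
$$
The weighted sum over $u$ is $O(1/d)$.

Suppose $v\notin\mathcal I$. Then $F=0$, $\omega(v)\le2/\sqrt d$ and $\omega(u)\le2/\sqrt d+2|z|/d$. The weighted sum is again $O(1/d)$. This proves (14).

Put $E(u,v)=\{F(v,u)-F(u,v)\}_+$. Then $F+E=\max\{F(u,v),F(v,u)\}$ is exactly symmetric. By (14) and the symmetry of $J$,
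$$
\sum E\lesssim1,\qquad \sum|z|E\lesssim\sqrt d,\qquad \sum z^2E\lesssim d. \tag{15}
$$
For $d/4\le v\le d/2$, we have $\omega(v)\ge9/16$ and $1/d\le|\omega'(v)|/\omega(v)\le3/d$. For large $d$, these $v$ belong to $\mathcal I$ and have $|b_v|\ge1/3$. Also $\omega(v)|b_v|\le d|\omega'(v)|/2\le1$ on $\mathcal I$. Consequently the total mass $\mathcal Z=\sum(F+E)$ is of exact order $d$, and
$$
\sum_{v\in\mathcal I}\omega(v)^2|vb_v|\gtrsim d^2,\qquad \sum_{v\in\mathcal I}\omega(v)^2b_v^2\le2d. \tag{16}
$$

*Step 2: the priors.* The prior $\Pi_+$ has two kinds of component.

- For $v\in\mathcal I$, with probability $\omega(v)^2/\mathcal Z$: the first half of $p$ has $d+v$ ones, $d-v$ zeros and $2d$ entries equal to $\operatorname{expit}\lambda_v$. The second half has $2d-v$ ones and $2d+v$ zeros.
- With probability $E(u,v)/\mathcal Z$: all entries are zero or one, with $2d+u$ ones in the first half and $2d-v$ in the second. This is possible because $E(u,v)>0$ implies $|u|<d$ and $|v|<2d$.

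In both cases, permute the entries of each half uniformly at random, independently for the two halves. The counts $(u,v)$ then have law $(F+E)/\mathcal Z$. Given the counts, $\xi$ is uniform over all configurations with those counts.

Obtain $\Pi_-$ from $\Pi_+$ by exchanging the halves and replacing each $p_h$ by $1-p_h$. This exchanges $u$ and $v$, so the law of $\xi$ is unchanged. It maps $(x,y)$ to $(x,-y)$.

*Step 3: moments.* In a component of the first kind, $12d\,x=2v+b_v$ and $12d\,y=b_v$, with $vb_v\le0$. In one of the second kind, $12d\,y=z$. By (15) and (16), $\mathbb E_\pm y^2\lesssim d^{-2}$.

Next, $\mathbb E_+\theta-\mathbb E_-\theta=-2\,\mathbb E_+\{xy/(1-y^2)\}$, and $1\le(1-y^2)^{-1}\le9/8$. Hence
$$
\mathcal Z\,(\mathbb E_+\theta-\mathbb E_-\theta)\ge\frac1{36d^2}\sum_{v\in\mathcal I}\omega(v)^2|vb_v|-O\Big(d^{-2}\sum_{v\in\mathcal I}\omega(v)^2b_v^2+d^{-1}\sum|z|E\Big).
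$$
The first term is bounded below by a positive constant, and the error term is $O(d^{-1/2})$. Dividing by $\mathcal Z$ completes the proof. ∎

### S1.7 Proof of Theorem 3

*Step 1: populations.* Set
$$
d=\lceil m^\beta\rceil,\qquad \rho=(d/m)^\alpha,\qquad L=\lfloor m/(16d)\rfloor .
$$
Then $\rho\to0$, $d=o(\sqrt m)$, $8dL/m\to1/2$, and $\rho/d$ is of exact order $m^{-\kappa}$.

Form cells $1,\dots,L$ of $8d$ strata each, and put the remaining strata in cell $0$. The covariate $C$ is the cell number. In cell $0$, all treatments and outcomes are independent fair coins, and sampling is simple random. There $\varphi_0=\pm1$, which ensures $m\tau_{\rm des}^2\gtrsim1$.

Give each other cell a vector $p$ and signs $t_h$ as in Section S1.6. In stratum $h$, let
$$
\Pr(A=1)=\nu_h:=\frac{1+p_h}3,\qquad Y=\tfrac12+\rho\,t_hA .
$$
In schemes (a) and (c), treatments are independent within the stratum. In scheme (b), they are independent Bernoulli$\{(1+\xi_h)/3\}$ given a stratum effect $\xi_h\sim\text{Bernoulli}(p_h)$.

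Within a cell, $\sum_h\nu_h=4d(1+y)$ and $\sum_ht_h\nu_h=4dx$. On cell $\ell\ge1$, therefore,
$$
g_0=\frac{1+y_\ell}2,\qquad Q_0(0,\ell)=\tfrac12,\qquad Q_0(1,\ell)=\tfrac12+\rho\theta_\ell .
$$
Hence $\Psi=(8d\rho/m)\sum_\ell\theta_\ell$. Standing conditions (i) and (ii) hold. Every block is taken, so Conditions 1 and 2 hold as well.

*Step 2: designs.* In (a) and (b), the sample from stratum $h$ has the law of one or two conditionally independent Bernoulli$\{(1+\xi_h)/3\}$ draws given $\xi_h$. Two such draws have correlation
$$
\gamma_h=\frac{p_h(1-p_h)}{9\nu_h(1-\nu_h)}\le\frac18 .
$$

For (c), draw the first PSU uniformly. With probability $\gamma_h$, draw the second uniformly among the other PSUs with the same treatment. Otherwise draw it uniformly among all other PSUs. If either treatment has fewer than $m/4$ PSUs in the stratum, use SRS-WOR instead. Every PSU has inclusion probability $2/m$, and for large $m$,
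$$
\pi_{ij}\le\frac78\cdot\frac2{m(m-1)}+\frac18\cdot\frac2{m(m/4-1)}\le\frac4{m^2}.
$$
By Hoeffding's inequality, the exception occurs in some stratum with probability at most $2me^{-m/72}$.

Apart from that event, the second treatment copies the first with probability $\gamma_h$, and is otherwise an independent draw. The law of a binary pair is determined by its means and correlation. So the sample laws in (b) and (c) differ by at most $2me^{-m/72}$ in total variation.

*Step 3: learners.* For arm $1$ in cell $\ell\ge1$, the outcome learner returns the mean outcome of the treated training units in that cell, if there are any. In all other cases it returns $1/2$. The propensity learner always returns $1/2$. Both satisfy (iii).

Consider scheme (a) or (b), a training fraction $\varepsilon\in(0,1]$, and one cell. Let $n_h$ be the treated fraction of the sample in stratum $h$ if that stratum is retained, and zero otherwise. The $n_h\in[0,1]$ are independent, with total mean $\lambda=\varepsilon\sum_h\nu_h\ge8\varepsilon d/3$. When $\sum_hn_h>0$, the error of the fit is
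$$
\rho\,\frac{\sum_hn_h(t_h-\theta)}{\sum_hn_h}.
$$
The numerator has mean zero and variance at most $4\lambda$. The denominator is below $\lambda/2$ with probability at most $4/\lambda$. The error never exceeds $2\rho$ in absolute value. Since $2\alpha\le1$, its mean square is at most
$$
\rho^2\min(4,\,32/\lambda)\le12\rho^2(\varepsilon d)^{-2\alpha}=12(\varepsilon m)^{-2\alpha}.
$$
By Step 2, the same bound holds in (c) with a larger constant. The outcome rate in Condition 3 thus holds for every $p$.

Now draw the vectors $p$ of the $L$ cells independently, either all from $\Pi_+$ or all from $\Pi_-$. The squared propensity error is $(2d/m)\sum_\ell y_\ell^2$. By Lemma 3 its prior mean is $O(m^{-2\beta})$. For large $K$, it therefore exceeds $K^2m^{-2\beta}$ with probability at most $1/10$ under either prior.

Let $\mathcal P_m$ consist of the surveys in the two supports for which it does not exceed this value. All of them satisfy Condition 3.

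*Step 4: separation.* Let $\bar A_h$ be the treated fraction of the sample in stratum $h$. Define the statistics
$$
\widehat x_\ell=\frac1{4d}\sum_{h\in\text{cell }\ell}t_h\bar A_h,\qquad S=\frac{8d\rho}m\sum_{\ell=1}^L\widehat x_\ell .
$$
Given $p$, the variable $\widehat x_\ell$ has mean $x_\ell$ and variance $O(1/d)$. Its prior mean is the same under both priors, and $\mathbb E_\pm(\theta_\ell-\widehat x_\ell)^2\lesssim1/d$. Cells are independent, so Lemma 3 gives
$$
\operatorname{Var}_\pm(\Psi-S)\lesssim\frac{\rho^2}m,\qquad \Delta:=\mathbb E_+(\Psi-S)-\mathbb E_-(\Psi-S)\gtrsim\frac\rho d .
$$

Each choice of $\Theta$ can be written as $\Psi+R_0+R_1$. Here $R_0$ is the centred contribution of cell $0$, and $R_1$ is that of the other cells. Both are zero when $\Theta=\Psi$. Outside cell $0$ we have $|\varphi_0|\lesssim\rho$, and strata are independent given $p$, so $\mathbb ER_1^2\lesssim\rho^2/m$.

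Since $d=o(\sqrt m)$, the variable $\Theta-S-R_0$ is within $o_p(\Delta)$ of a constant under each prior. The two constants differ by $\Delta$.

*Step 5: conclusion.* The population and sample of cell $0$ are independent of everything else and have the same law under both priors. By Lemma 3 and Step 2, the two laws of the remaining sample differ by $o(1)$ in total variation. For any estimator $\check\psi$, the same is then true of the two laws of $\check\psi-S-R_0$. This variable cannot be within $\Delta/3$ of both constants. Therefore, uniformly in $\check\psi$,
$$
\Pr\nolimits_+(|\check\psi-\Theta|\ge\Delta/4)+\Pr\nolimits_-(|\check\psi-\Theta|\ge\Delta/4)\ge1-o(1).
$$
Each prior gives mass at least $9/10$ to $\mathcal P_m$. Some member of $\mathcal P_m$ thus has error probability at least $1/2-1/10-o(1)\ge1/3$. Since $\Delta\gtrsim m^{-\kappa}$, the theorem follows. ∎

It remains to check the comparison made after Theorem 3. Two balanced folds in scheme (c) each contain one PSU per stratum. Each training set therefore has the law of scheme (a) with $\varepsilon=1$. By Step 3, both out-of-fold errors are $o_p(m^{-1/4})$ when $\alpha,\beta>1/4$.

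Cell $0$ gives $m\sigma_{m,\rm wor}^2\to1/4$ almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma, because the other cells contribute $O(\rho^2)$. The ultimate-cluster variance target has the same limit. The remaining hypotheses of Karim (2026b, Theorem 1), apart from SRS-WOR, hold by construction.
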